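# Portfolio liquidation in dark pools with partial execution, nonlinear price impact and execution risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor has to close a portfolio of $n$ assets by time $T$, using an exchange and a dark pool. Kratz and Schöneborn solved this problem for quadratic costs, complete fills at the jumps of independent Poisson processes, and an investor who is neutral towards execution risk. We remove these three restrictions. The impact cost is differentiable, strictly convex and superlinear, and the risk penalty is convex; both are deterministic. Orders are filled only up to a hidden random volume, several assets may be filled at once, and liquidity may depend on an observed finite-state regime. The criterion is the expected cost or its exponential certainty equivalent. For every law of the volumes, we enclose the value function between two monotone sequences whose relative gap decays factorially. If, in each regime, the volumes are independent of each other, of the set of assets that trade and of the next regime, then the value function is strictly convex and is the only nonnegative classical solution of the singular HJB equation. The optimal strategy is then unique and of feedback form. A two-asset example shows that smoothness and convexity can fail without this independence.

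## 1 Introduction

A dark pool matches undisplayed orders at the price of a public exchange. It saves price impact, but an investor who posts an order knows neither when a counterparty will arrive nor how much that counterparty will trade. If she has a deadline, she must combine the dark pool with costly but certain trading at the exchange.

Kratz and Schöneborn [14] solved this problem for a portfolio in continuous time. By their main result (Theorem 3.9 of the arXiv version), the value function is $x^\top C(t)x$, where $C$ solves a matrix differential equation and blows up at $T$, and the optimal strategy is linear in the position. The strongest extension we know is due to Fu, Ruf, Shi and Xu [9]. They allow bounded random coefficients and quadratic adverse selection costs, and they prove uniqueness for the singular matrix equation. In both papers impact is linear, orders are filled completely or not at all, no two assets are filled simultaneously, and an expected cost is minimized. Complete fills and independent increments of liquidity are named in [14] as the main simplifications of the dark pool model, and utility maximization is left open there.

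In this paper we treat convex costs, partial and simultaneous fills, regime-dependent liquidity and aversion to execution risk together. Theorem 3.1 determines the value function for every law of the available volumes. Our main result, Theorem 3.2, assumes independent volumes (Assumption 2.2). It states that the value function is the unique classical solution of the Hamilton–Jacobi–Bellman (HJB) equation, and it gives the unique optimal strategy. No moment conditions are imposed on volumes or strategies, and no growth conditions on solutions. For Brownian prices we deduce the optimal strategy for exponential utility, within a class of strategies that includes all those with bounded positions (Corollary 3.3). Our cost functions are deterministic and there is no adverse selection, so these results neither contain nor follow from those of [9].

The quadratic ansatz is no longer available, and the costs are not convex in the order, because a fill is a truncated order. Instead of penalizing the terminal position, we keep the constraint and iterate over the number of dark pool events. With positive probability no further event occurs. This compares the problem with the one without a dark pool and controls the singularity at $T$. Under independence each step of the iteration preserves convexity, and convexity yields smoothness.

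We then study the solution for a single regime and quadratic costs. If the volumes are independent and two-sided, the linear-quadratic solution describes small portfolios. If they are independent and the investor is averse to execution risk, a large portfolio is traded at the exchange, to first order, as if there were no dark pool. Dependent volumes can destroy both smoothness and convexity.

Three lines of earlier work are relevant. The first is constrained liquidation in the tradition of [2]. Schied, Schöneborn and Tehranchi [17] treat portfolios with nonlinear impact and exponential utility, without a dark pool. Power costs with a dark pool are studied for one asset in [10, 15], and multi-asset linear-quadratic problems without a dark pool in [1, 11].

The second concerns the execution mechanism. Random dark pool volumes appear in the discrete-time model of [13]. Bayraktar and Ludkovski [3] consider random volumes and regimes for one asset, without continuous trading. Crisafi and Macrina [7] consider proportional fills, and Mastrolia and Wang [16] consider exponential utility, both with a terminal penalty in place of the constraint.

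The third supplies our tools. Iteration over jumps is standard for piecewise deterministic processes [8]. Conditioning on the absence of jumps is used in [10, 14], and deducing differentiability from convexity goes back to [4]. The static fact that independently truncated decisions preserve convexity (Lemma 5.5) is due to Chen, Gao and Pang [6]; see [5] for positively dependent truncations.

Section 2 describes the model. Section 3 states the main results and Section 4 the further properties. They are proved in Sections 5 and 6, respectively.

## 2 Model description

### 2.1 The primary exchange

Selling at rate $\xi\in\mathbb R^n$ costs $L(\xi)$ per unit of time, and holding the portfolio $x$ is penalized at rate $g(x)$. The following assumption is in force throughout.

**Assumption 2.1.** The functions $L,g:\mathbb R^n\to[0,\infty)$ are convex and vanish at $0$. Moreover, $L$ is differentiable and strictly convex, and $L(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$.

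Examples are $L(\xi)=\sum_i\lambda_i|\xi_i|^{p_i}$ with $\lambda_i>0$, $p_i>1$, and $g(x)=\sqrt{x^\top\Sigma x}$. By *quadratic costs* we mean $L(\xi)=\xi^\top\Lambda\xi$ and $g(x)=\alpha x^\top\Sigma x$, with symmetric matrices $\Lambda>0$, $\Sigma\ge0$ and with $\alpha\geq 0$.

The conjugate $H(p)=\sup_\xi\{p\cdot\xi-L(\xi)\}$ is finite and $C^1$. We have
$$\Delta(\xi,p):=L(\xi)+H(p)-p\cdot\xi\ge0,$$
with equality exactly when $\xi=\nabla H(p)$.

### 2.2 Order execution in the dark pool

A *box* is a product $B=B_1\times\dots\times B_n$ of closed intervals containing $0$. The intervals may be degenerate or unbounded. The endpoints of $B_i$ describe how much of asset $i$ can be bought and sold. An order $\eta\in\mathbb R^n$ that meets $B$ is executed in the amount $\Pi_B\eta$, its projection onto $B$. Thus each $\eta_i$ is truncated at the available volume.

Let $\mathcal Z$ be a finite set of regimes. *Events* occur at the jump times $\tau_k$ of a Poisson process with rate $\theta>0$. At an event in regime $z$, a box $B$ and the next regime $z'$ are drawn from a law $\nu_z$. We write $B^k$ for the $k$-th box and $Z(s)$ for the current regime.

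Formally, we work on a stochastic basis satisfying the usual conditions, on which the marked point process of events has compensator $\theta\,ds\,\nu_{Z(s-)}(dB,dz')$. Since $B=\{0\}$ is allowed, arrival rates can depend on the regime. Since $z'$ may depend on which assets trade, arrivals can cluster.

The next assumption is used only where stated.

**Assumption 2.2 (independent volumes).** For each $z$, the law $\nu_z$ can be realized as follows. There are a random set $S\subset\{1,\dots,n\}$ and random closed intervals $I_i\ni0$ such that $I_1,\dots,I_n$ and the pair $(S,z')$ are independent, $B_i=I_i$ for $i\in S$, and $B_i=\{0\}$ for $i\notin S$.

The law of $(S,z')$ and the laws of the individual $I_i$ are arbitrary.

### 2.3 Admissible strategies

Let $D_z$ be the smallest box that contains $B$ $\nu_z$-almost surely. Projecting an order onto $D_z$ does not change its execution, so we consider only orders in $D_z$.

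Fix $t<T$, a position $x$ and a regime $Z(t)=z$. A strategy $u=(\xi,\eta)$ consists of a progressively measurable process $\xi$, pathwise locally integrable on $[t,T)$, and a predictable process $\eta$ with $\eta(s)\in D_{Z(s-)}$. The position is
$$X(s)=x-\int_t^s\xi(r)\,dr-\sum_{t<\tau_k\le s}\Pi_{B^k}\eta(\tau_k).$$
The strategy is *admissible* if $X(T-)=0$ almost surely. Predictability means that an order is chosen before the box is drawn.

### 2.4 Cost functional

Fix $\gamma\ge0$. Put $\ell(a)=(e^{\gamma a}-1)/\gamma$, with $\ell(a)=a$ if $\gamma=0$, and let $\rho(Y)=\ell^{-1}(\mathbb E\,\ell(Y))$. Thus $\rho(Y)$ is $\gamma^{-1}\log\mathbb E e^{\gamma Y}$ or $\mathbb EY$. It is convex and monotone in $Y$, nondecreasing in $\gamma$, and commutes with adding constants. We often use
$$\ell(a+b)=\ell(a)+e^{\gamma a}\ell(b).\tag{1}$$
With $K^u(s)=\int_t^s\big(L(\xi)+g(X)\big)dr$, the problem is
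$$v(t,x,z)=\inf_{u\text{ admissible}}\rho\big(K^u(T)\big).\tag{OPT}$$
The model of [14] has quadratic costs, $\gamma=0$, one regime, $I_i=\mathbb R$, and $S=\{i\}$ with probability $\theta_i/\theta$.

For an absolutely continuous path $y$ starting at time $t$, put $K^y(s)=\int_t^s(L(-\dot y)+g(y))\,dr$. Let $\mathcal P(t,x)$ be the set of such paths with $y(t)=x$, $y(T)=0$ and $K^y(T)<\infty$. The value without a dark pool is
$$v_0(t,x)=\inf_{y\in\mathcal P(t,x)}K^y(T).$$
It is convex in $x$, locally bounded on $[0,T)\times\mathbb R^n$, and zero at $x=0$. Jensen's inequality and the definition give
$$v_0(t,x)\ge(T-t)L\Big(\frac x{T-t}\Big)\ge TL\Big(\frac xT\Big),\qquad K^y(s)+v_0(s,y(s))\le K^y(T).\tag{2}$$

### 2.5 Hamilton–Jacobi–Bellman equation

For a locally bounded Borel function $w\ge0$ on $[0,T)\times\mathbb R^n\times\mathcal Z$, and with $(B,z')\sim\nu_z$, define
$$\mathcal M^\eta w(t,x,z)=\rho\big(w(t,x-\Pi_B\eta,z')\big),\qquad \mathcal Mw=\inf_{\eta\in D_z}\mathcal M^\eta w.$$
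The HJB equation is
$$\begin{gathered}\partial_tw=H(\nabla w)-g-\theta\,\ell(\mathcal Mw-w),\\ \lim_{s\uparrow T}w(s,0,z)=0,\qquad\lim_{(s,x')\to(T,x)}w(s,x',z)=\infty\quad(x\ne0).\end{gathered}\tag{HJB}$$
A *classical solution* is a nonnegative function that is $C^1$ in $(t,x)$ on $[0,T)\times\mathbb R^n$ and satisfies (HJB).

## 3 Main results

### 3.1 The value function for arbitrary volumes

Let $\mathcal C$ be the set of upper semicontinuous functions $w$ with $0\le w\le v_0$. For $w\in\mathcal C$ define
$$\mathcal Uw(t,x,z)=\inf_{y\in\mathcal P(t,x)}\rho\Big(K^y(\sigma\wedge T)+1_{\{\sigma<T\}}\mathcal Mw(\sigma,y(\sigma),z)\Big),\tag{3}$$
where $\sigma-t$ is exponentially distributed with rate $\theta$. This is a deterministic variational problem. Put $\overline w_k=\mathcal U^kv_0$ and $\underline w_k=\mathcal U^{k+1}0$.

**Theorem 3.1.** *Let the laws $\nu_z$ be arbitrary. Then $v$ is the unique fixed point of $\mathcal U$ in $\mathcal C$. We have $\underline w_k\uparrow v$, $\overline w_k\downarrow v$ and*
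$$\overline w_k\le(1+\varepsilon_k(t))\,\underline w_k,\qquad\varepsilon_k(t)=\frac{(e^{\theta(T-t)}-1)^{k+1}}{(k+1)!}.\tag{4}$$
*Every classical solution of (HJB) equals $v$.*

The relative error $\varepsilon_k$ does not depend on $n$, $x$, $L$, $g$, $\gamma$ or the laws $\nu_z$.

### 3.2 Solution of the optimization problem

**Theorem 3.2.** *Suppose that Assumption 2.2 holds.*

*(i) The value function is strictly convex in $x$ and is the unique classical solution of (HJB).*

*(ii) The function $\eta\mapsto\mathcal M^\eta v(t,x,z)$ has exactly one minimizer $\eta^*(t,x,z)$ in $D_z$. Both $\eta^*$ and $\xi^*:=\nabla H(\nabla v)$ are continuous.*

*(iii) The feedback rule*
$$\xi(s)=\xi^*(s,X(s-),Z(s-)),\qquad\eta(s)=\eta^*(s,X(s-),Z(s-))\tag{5}$$
*determines a unique position process and an admissible strategy $u^*$. This strategy is optimal, and every optimal strategy equals $u^*$ $\mathbb P\otimes ds$-almost everywhere.*

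The rule (5) uses only the position and the regime. The investor never needs to observe volume that she did not trade.

### 3.3 Exponential utility

Let the fundamental price $\tilde P$ be a Brownian motion in the given filtration, with covariance matrix $\Sigma$ and independent of the dark pool. As in [14], dark pool trades take place at $\tilde P$. By integration by parts, the proceeds in excess of the initial book value are
$$\phi^u=\int_t^TX^\top d\tilde P-\int_t^TL(\xi)\,ds.$$
Let $\gamma>0$, and let $N^u$ be the terminal value of the stochastic exponential of $-\gamma\int_t^\cdot X^\top d\tilde P$. The condition $\mathbb EN^u=1$ holds, for example, whenever $X$ is bounded.

**Corollary 3.3.** *Suppose that Assumption 2.2 holds, and take $g(x)=\frac\gamma2x^\top\Sigma x$. Among the admissible strategies with $\mathbb EN^u=1$, the strategy $u^*$ is the unique maximizer of $\mathbb E[-e^{-\gamma\phi^u}]$. The maximum is $-e^{\gamma v(t,x,z)}$.*

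## 4 Properties of the value function and the optimal strategy

In this section there is one regime and the costs are quadratic.

### 4.1 Unlimited volumes

Under Assumption 2.2 let $\Gamma_{ij}=\theta\,\mathbb P(i,j\in S)$ and $\Theta=\operatorname{diag}(\Gamma_{ii})$. We write $\circ$ for the entrywise product and $^+$ for the pseudoinverse.

**Proposition 4.1.** *Suppose that Assumption 2.2 holds with $I_i=\mathbb R$ for all $i$, and that $\gamma=0$. Then $v(t,x)=x^\top C(t)x$, where $C$ is the unique positive definite solution on $[0,T)$ of*
$$C'=C\Lambda^{-1}C+C\Theta(\Gamma\circ C)^+\Theta C-\alpha\Sigma\tag{6}$$
*whose smallest eigenvalue tends to infinity at $T$. Moreover, $\xi^*=\Lambda^{-1}Cx$ and $\eta^*=(\Gamma\circ C)^+\Theta Cx$.*

For diagonal $\Gamma$ these are the value function and the strategy of [14]. Uniqueness of $C$ for independent arrivals is due to [9]. The case $S=\emptyset$ shows that $v_0(t,x)=x^\top C_0(t)x$ for a positive definite matrix $C_0(t)$.

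### 4.2 Dependence on the size of the portfolio

**Proposition 4.2.** *Suppose that Assumption 2.2 holds, and let $C$ be the solution of (6) from Proposition 4.1.*

*(i) The ratio $v(t,rx)/r^2$ is nondecreasing in $r>0$.*

*(ii) If $0$ is almost surely an interior point of each $I_i$, then, as $r\to0$,*
$$v(t,rx)/r^2\to x^\top C(t)x,\qquad\xi^*(t,rx)/r\to\Lambda^{-1}C(t)x.$$

*(iii) If $\gamma>0$, or if all $I_i$ are almost surely bounded intervals, the same limits hold as $r\to\infty$ with $C_0$ in place of $C$.*

*(iv) If $\gamma>0$, then for all $x$*
$$0\le v_0-v\le\frac{\theta(T-t)}\gamma,\qquad|\Lambda\xi^*(t,x)-C_0(t)x|^2\le\|C_0(t)\|\,\frac{\theta(T-t)}\gamma.$$

It is suggested in [14, Section 2.4] that, for realistic parameters, aversion to execution risk has little effect on the strategy. Part (ii) supports this for small portfolios. Part (iv) shows its limits: for $\gamma>0$ the effect of the dark pool on the trading rate is bounded in $x$, whereas in [14] it is linear in $x$.

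### 4.3 Dependent volumes

Assumption 2.2 cannot be deleted from Theorem 3.2.

**Proposition 4.3.** *Let $n=2$, $T=1$, $\gamma=0$, $g=0$ and $L(\xi)=(\xi_1+\xi_2)^2+\epsilon(\xi_1-\xi_2)^2$. Let $B$ be uniformly distributed on the three boxes*
$$\mathbb R\times\{0\},\qquad\{0\}\times\mathbb R,\qquad[-4,4]^2.$$
*For every sufficiently small $\epsilon>0$ there is $\theta_0>0$ with the following property. For $0<\theta<\theta_0$, the value function is not $C^1$, it is not convex in $x$ for some $t$, and (HJB) has no classical solution.*

## 5 Proofs of the main results

### 5.1 Proof of Theorem 3.1

We omit the regime where it is fixed. For $w\in\mathcal C$ and a path $y$ starting at time $t$, put
$$\Phi_w^s(y)=e^{-\theta(s-t)}\ell\big(K^y(s)+w(s,y(s))\big)+\int_t^s\theta e^{-\theta(r-t)}\ell\big(K^y(r)+\mathcal Mw(r,y(r))\big)dr.$$
Write $\Phi_w=\Phi_w^T$, with the convention $w(T,0)=0$. Then $\ell(\mathcal Uw)=\inf_y\Phi_w(y)$.

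By (1), $\Phi_w(y)$ is obtained from $\Phi_w^s(y)$ on replacing $w(s,y(s))$ by $\ell^{-1}(\Phi_w(y|_{[s,T]}))$. Minimizing first over the part of the path after $s$ shows that every fixed point of $\mathcal U$ satisfies
$$\ell(w(t,x))=\inf_{y\in\mathcal P(t,x)}\Phi^s_w(y),\qquad t\le s<T.\tag{7}$$

**Lemma 5.1.** *We have $v_0\in\mathcal C$. The operators $\mathcal M$ and $\mathcal U$ are monotone and map $\mathcal C$ into itself, and*
$$\ell(\mathcal Uw)\ge e^{-\theta(T-t)}\ell(v_0).\tag{8}$$
*For $\delta>0$, one can choose $\delta$-minimizers for $v_0$, $\mathcal Mw$ and $\mathcal Uw$ as Borel functions of $(t,x,z)$.*

*Proof.* Monotonicity and (8) are immediate. The order $\eta=0$ gives $\mathcal Mw\le v_0$. By (2), the random variable in (3) is then at most $K^y(T)$, so $\mathcal Uw\le v_0$. Since $|\Pi_B\eta|\le|\eta|$, the reverse Fatou lemma shows that each $\mathcal M^\eta w$ is upper semicontinuous. Hence so is $\mathcal Mw$.

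Fix $s<T$ and a path $y\in\mathcal P(s,x')$. For $t<s$, join $(t,x)$ to $(s,x')$ linearly and then follow $y$. By the reverse Fatou lemma, the value of $\Phi_w$ on this path is upper semicontinuous in $(t,x)$. Extend it by $+\infty$ for $t\ge s$.

The infimum of these functions over $(s,y)$ is $\ell(\mathcal Uw)$. Indeed, replace a path in $\mathcal P(t,x)$ by its chord on $[t,s]$. By Jensen's inequality the cost of the chord tends to $0$ as $s\downarrow t$, so the value of $\Phi_w$ converges to that of the original path. Thus $\mathcal Uw$ is upper semicontinuous. The same argument applies to $v_0$.

By Lindelöf's theorem, a family of upper semicontinuous functions has a countable subfamily with the same infimum. Choosing the first member that is within $\delta$ of the infimum gives the Borel selections. ∎

**Lemma 5.2.** *Inequality (4) holds. The sequences $\underline w_k$ and $\overline w_k$ converge monotonically to the unique fixed point $w_*$ of $\mathcal U$ in $\mathcal C$.*

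*Proof.* By monotonicity, $\underline w_k$ increases, $\overline w_k$ decreases, and $\underline w_k\le\overline w_k$. We show by induction that
$$\ell(\overline w_k)\le(1+\varepsilon_k)\ell(\underline w_k).$$
For $k=0$ this is (8). If it holds for $k$, then $\ell(\mathcal M\overline w_k)-\ell(\mathcal M\underline w_k)\le\varepsilon_k\ell(v_0)$. For $y\in\mathcal P(t,x)$, (1) and (2) give
$$e^{\gamma K^y(r)}\ell(v_0(r,y(r)))\le\ell(K^y(T))\le e^{\theta(T-t)}\Phi_{\underline w_k}(y).$$
Therefore
$$\Phi_{\overline w_k}(y)-\Phi_{\underline w_k}(y)\le\Phi_{\underline w_k}(y)\int_t^T\theta e^{\theta(T-r)}\varepsilon_k(r)\,dr=\varepsilon_{k+1}(t)\,\Phi_{\underline w_k}(y).$$
Taking infima completes the induction. Since $(1+\varepsilon)\ell(a)\le\ell((1+\varepsilon)a)$ for $a,\varepsilon\ge0$, (4) follows.

The common limit $w_*$ is a decreasing limit of elements of $\mathcal C$ and so belongs to $\mathcal C$. From $\underline w_{k+1}\le\mathcal Uw_*\le\overline w_{k+1}$ we get $\mathcal Uw_*=w_*$. Any fixed point in $\mathcal C$ lies between $\underline w_k$ and $\overline w_k$ for all $k$. ∎

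**Lemma 5.3.** *Let $w$ be a classical solution. Then $w=w_*$. Every solution of*
$$\dot y=-\nabla H(\nabla w(s,y,z)),\qquad y(t)=x,\tag{9}$$
*on an interval $[t,s^*)$ has a limit at $s^*$. If $s^*=T$, it belongs to $\mathcal P(t,x)$ and minimizes $\Phi_w$.*

*Proof.* Along a path of finite cost, put $h_z(s)=K^y(s)+w(s,y(s),z)$. By (HJB),
$$h_z'=\Delta(-\dot y,\nabla w)-\theta\,\ell(\mathcal Mw-w)\quad\text{a.e.}\tag{10}$$
If $z$ maximizes $w(s,y(s),\cdot)$, then $\mathcal Mw\le\mathcal M^0w\le w$ at that point, so $h_z'\ge0$. Hence the absolutely continuous function $\max_zh_z$ is nondecreasing.

Apply this to the path that follows $y\in\mathcal P(t,x)$ until $s$ and then moves linearly to $0$ at time $s'<T$. Letting $s'\uparrow T$, the terminal condition and Jensen's inequality give
$$w(t,x,z)\le K^y(s)+(T-s)L\Big(\frac{y(s)}{T-s}\Big)+(T-s)g(y(s))\le K^y(T)+(T-s)g(y(s)).$$
Letting $s\uparrow T$ shows that $w\le v_0$. So $w\in\mathcal C$.

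For $y\in\mathcal P(t,x)$, (2) now gives $w(s,y(s))\to0$, and hence $\Phi_w^s(y)\to\Phi_w(y)$ as $s\uparrow T$. By (1) and (10),
$$\frac d{ds}\Phi_w^s(y)=e^{-\theta(s-t)+\gamma h_z(s)}\Delta(-\dot y,\nabla w)\ge0.$$
Thus $\Phi_w(y)\ge\ell(w(t,x))$.

Along a solution of (9), $\Phi_w^s(y)$ is constant. So $K^y(s)$ and $w(s,y(s))$ are bounded. By superlinearity $\dot y$ is integrable, and $y$ has a limit at $s^*$. By Peano's theorem, (9) therefore has solutions on $[t,T)$, and every solution extends to one. For such a solution, boundedness of $w(s,y(s))$ and the terminal condition force $y(T)=0$. Then $\Phi_w(y)=\ell(w(t,x))$. Hence $\mathcal Uw=w$, and Lemma 5.2 gives $w=w_*$. ∎

**Lemma 5.4.** *Let $w=w_*$, and let $u$ be admissible with $K(T):=K^u(T)<\infty$ almost surely. Then $\rho(K(T))\ge w(t,x,z)$. If $w$ is a classical solution, then*
$$\mathbb E\,\ell(K(T))=\ell(w(t,x,z))+\mathbb E\int_t^Te^{\gamma K}\Big[e^{\gamma w}\Delta(\xi,\nabla w)+\theta\big(\ell(\mathcal M^\eta w)-\ell(\mathcal Mw)\big)\Big]ds,\tag{11}$$
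*where the functions are evaluated at $(s,X(s-),Z(s-))$.*

*Proof.* Let $W(s)=\ell(K(s)+w(s,X(s),Z(s)))$. Evaluating at $(s,X(s-),Z(s-))$, define the predictable processes
$$W^-=\ell(K+w),\qquad\widehat W=\ell(K+\mathcal Mw),\qquad\widehat W^\eta=\ell(K+\mathcal M^{\eta(s)}w).$$
Let $a$ be $t$ or an event time. Until the next event, (1) and (7) show that
$$A(s)=e^{-\theta(s-a)}W^-(s)+\int_a^s\theta e^{-\theta(r-a)}\widehat W\,dr,\qquad A(a):=W(a),$$
is nondecreasing. Hence $e^{\theta(s-a)}A(s)-A(a)\ge\int_a^s\theta e^{\theta(r-a)}A(r)\,dr$. After an integration by parts this reads
$$W^-(s)-W(a)\ge\theta\int_a^s(W^--\widehat W)\,dr.$$
Summing over the intervals between events, we obtain
$$R(s):=W(s)-W(t)-\sum_{t<\tau_k\le s}\big(W-W^-\big)(\tau_k)-\theta\int_t^s(W^--\widehat W)\,dr\ge0.$$
If $w$ is classical, (10) gives $R(s)=\int_t^se^{\gamma(K+w)}\Delta(\xi,\nabla w)\,dr$.

Let
$$\sigma_m=\inf\{s\geq t:K(s)+|X(s)|\ge m\}\wedge\big(T-(T-t)/m\big).$$
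Then $\sigma_m\uparrow T$, and $W^-$ and $\widehat W$ are bounded on $(t,\sigma_m]$. The compensation formula yields
$$\mathbb EW(\sigma_m)=W(t)+\mathbb ER(\sigma_m)+\theta\,\mathbb E\int_t^{\sigma_m}(\widehat W^\eta-\widehat W)\,dr.$$
The last two terms are nonnegative. Both assertions follow, the second by monotone convergence, once we show that $\mathbb EW(\sigma_m)\to\mathbb E\,\ell(K(T))$.

On the one hand, $W(\sigma_m)\ge\ell(K(\sigma_m))\uparrow\ell(K(T))$. On the other hand, given $\mathcal F_{\sigma_m}$, no event occurs in $(\sigma_m,T]$ with probability $e^{-\theta(T-\sigma_m)}$. In that case
$$K(T)-K(\sigma_m)\ge v_0(\sigma_m,X(\sigma_m)),$$
and so $\ell(K(T))\ge W(\sigma_m)$. Consequently
$$\mathbb EW(\sigma_m)\le\mathbb E\big[e^{\theta(T-\sigma_m)}\ell(K(T))\big].$$
If $\mathbb E\,\ell(K(T))$ is finite, dominated convergence applies. If it is infinite, the lower bound suffices. ∎

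*Proof of Theorem 3.1.* Lemma 5.4 gives $v\ge w_*$. For the converse, fix $k$ and $\delta>0$, and use the selections of Lemma 5.1 as follows.

After $j<k$ events, follow a $\delta$-minimizing path for $\mathcal U\overline w_{k-j-1}$, and post the $\delta$-minimizing order for $\mathcal M\overline w_{k-j-1}(s,X(s-),Z(s-))$. After $k$ events, post no orders and follow a $\delta$-minimizing path for $v_0$.

This strategy is admissible. Conditioning successively on the events, from the last to the first, bounds its cost by $\overline w_k+(2k+1)\delta$. Hence $v\le\overline w_k$ for all $k$, and $v=w_*$. Lemmas 5.2 and 5.3 give the remaining assertions. ∎

### 5.2 Proof of Theorem 3.2

Let $I=I_1\times\dots\times I_d$ be a random box. Call a random vector $Y$ *feasible* if $Y_i\in I_i$ and the pairs $(I_i,Y_i)$ are independent. We include a proof of the two-sided version of the result of [6] that we need.

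**Lemma 5.5.** *Let $G:\mathbb R^d\to[0,\infty)$ be convex with $G(y)\to\infty$ as $|y|\to\infty$. For every feasible $Y$ there is $a\in\mathbb R^d$ with $\mathbb EG(\Pi_Ia)\le\mathbb EG(Y)$.*

*Proof.* We may assume $\mathbb EG(Y)<\infty$. The function $\varphi(b)=\mathbb EG(b,Y_2,\dots,Y_d)$ is convex, lower semicontinuous and coercive. It is not identically infinite, since $\mathbb E\varphi(Y_1)=\mathbb EG(Y)$. Let $a_1$ minimize it.

The point $\Pi_{I_1}a_1$ lies between $a_1$ and $Y_1$, so $\varphi(\Pi_{I_1}a_1)\le\varphi(Y_1)$. Replacing $Y_1$ by $\Pi_{I_1}a_1$ thus preserves feasibility and does not increase $\mathbb EG(Y)$. Repeat this for the other coordinates. ∎

**Lemma 5.6.** *Suppose that Assumption 2.2 holds. Let $w\in\mathcal C$ be convex in $x$, with $\ell(w)\ge e^{-\theta T}\ell(v_0)$.*

*(i) $\mathcal Mw$ is convex in $x$.*

*(ii) If $w$ is continuous, then $\mathcal Mw$ is continuous and its defining infimum is attained.*

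*(iii) If $w$ is continuous and strictly convex in $x$, the minimizer in $D_z$ is unique and continuous in $(t,x)$.*

*Proof.* Fix $z$. Discard the order coordinates with $\mathbb P(i\in S)=0$, which vanish on $D_z$. Write $y_S$ for the vector that agrees with $y$ on $S$ and is zero elsewhere. Put
$$G_{t,x}(y)=\mathbb E\,\ell\big(w(t,x-y_S,z')\big).$$
This finite sum is convex in $y$. By (2) it is coercive, locally uniformly in $(t,x)$. It is strictly convex if $w$ is. By independence, $\ell(\mathcal M^\eta w)=\mathbb EG_{t,x}(\Pi_I\eta)$. Lemma 5.5 therefore gives
$$\mathcal Mw(t,x,z)\le\rho\big(w(t,x-Y_S,z')\big)\tag{12}$$
for every feasible $Y$ independent of $(S,z')$.

(i) Apply (12) with $x=\lambda x^1+(1-\lambda)x^2$ and $Y=\lambda\Pi_I\eta^1+(1-\lambda)\Pi_I\eta^2$. Use the convexity of $w$ and $\rho$, and minimize over $\eta^1$ and $\eta^2$.

(ii) Let $(t_m,x_m)\to(t,x)$, and let $\eta^m\in D_z$ be $1/m$-minimizers. Every subsequence has a further subsequence along which $\eta^m\to\bar\eta$, with coordinates in $[-\infty,\infty]$. Along it, $\Pi_I\eta^m$ converges pointwise to a limit $Y=\Pi_I\bar\eta$. By coercivity and Fatou's lemma, $Y$ is almost surely finite, and hence feasible. Choose $a\in D_z$ by Lemma 5.5. Then
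$$\ell(\mathcal Mw(t,x))\le\mathbb EG_{t,x}(\Pi_Ia)\le\mathbb EG_{t,x}(Y)\le\liminf_m\ell(\mathcal Mw(t_m,x_m)).$$
Since $\mathcal Mw$ is upper semicontinuous, equality holds throughout. This proves continuity and attainment.

(iii) If $a\in D_z$ is any minimizer, then $\Pi_Ia=\Pi_I\bar\eta$ almost surely. Otherwise their midpoint would contradict (12), by strict convexity.

If $b<b'$ lie in the $i$-th side of $D_z$, closed in $[-\infty,\infty]$, then $\Pi_{I_i}b'-\Pi_{I_i}b$ is the length of $I_i\cap[b,b']$. By minimality of $D_z$, this length is positive with positive probability. Hence $a=\bar\eta$, which proves uniqueness and continuity. ∎

The next lemma does not use Assumption 2.2.

**Lemma 5.7.** *Suppose that $v$ is convex in $x$, or that $v$ is $C^1$. Suppose also that continuity of $v$ implies continuity of $\mathcal Mv$. Then $v$ is a classical solution.*

*Proof.* The terminal conditions follow from $v\le v_0$, (2) and (8). In both cases $v$ is Lipschitz in $x$, uniformly on compact subsets of $[0,T)\times\mathbb R^n$. The error terms below are uniform for $(t,x)$ in such a set.

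*Step 1: continuity.* Let $s=t+\delta$, and let $y$ be within $\delta^2$ of the infimum in (7). Compare it with a path that is constant on $[t,s]$. Since $\ell'\ge1$ on $[0,\infty)$, we get
$$K^y(s)+v(s,y(s))\le v(s,x)+O(\delta).$$
In particular $K^y(s)$ is bounded, so $y$ stays in a fixed ball on $[t,s]$. With a Lipschitz constant $\kappa$ for that ball,
$$K^y(s)\le\kappa\int_t^s|\dot y|\,dr+O(\delta).$$
For some constant $c$ we have $(2\kappa+1)|\xi|\le L(\xi)+c$. It follows that $K^y(s)=O(\delta)$ and $\int_t^s|\dot y|\,dr=O(\delta)$. Hence $\Phi_v^s(y)=\ell(v(s,x))+O(\delta)$, and $v$ is locally Lipschitz in $t$. Thus $v$ and $F:=g+\theta\,\ell(\mathcal Mv-v)$ are continuous.

*Step 2: an expansion.* For any paths with $K^y(s)=O(\delta)$, (1) gives
$$e^{-\gamma v(t,x)}\big(\Phi_v^s(y)-\ell(v(t,x))\big)=\int_t^sL(-\dot y)\,dr+v(s,y(s))-v(t,x)+\delta F(t,x)+o(\delta).$$
Taking straight lines, we obtain, uniformly for bounded $\xi$,
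$$v(t,x)\le\delta L(\xi)+v(t+\delta,x-\delta\xi)+\delta F(t,x)+o(\delta).\tag{13}$$
Now take the path of Step 1 and use Jensen's inequality. This shows that (13) is an equality for the bounded velocities $\xi_\delta=(x-y(s))/\delta$.

*Step 3: differentiability in $x$.* Suppose that $v$ is convex in $x$. Apply (13) at the points $x\pm\delta h$ with velocities $\xi_\delta\pm h$, and subtract twice the equality at $x$. Divide by $\delta$, and let $\delta\to0$ along a sequence with $\xi_\delta\to\bar\xi$. For the directional derivatives in $x$ we find
$$0\le v'(t,x;h)+v'(t,x;-h)\le L(\bar\xi+h)+L(\bar\xi-h)-2L(\bar\xi).$$
The middle term is positively homogeneous in $h$, and the right side is $o(|h|)$. So the middle term vanishes, and $v(t,\cdot)$ is differentiable. The gradients are locally bounded, and limits of gradients are subgradients. Hence $\nabla v$ is jointly continuous.

*Step 4: the equation.* In both cases we now have
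$$v(t+\delta,x-\delta\xi)=v(t+\delta,x)-\delta\,\xi\cdot\nabla v(t,x)+o(\delta).$$
Use (13) with $\xi=\nabla H(\nabla v(t,x))$, and the equality with $\xi_\delta$. Together they show that the right derivative of $v$ in $t$ equals $H(\nabla v)-F$. This function is continuous, so $v$ is $C^1$ and solves (HJB). ∎

*Proof of Theorem 3.2.* If $\mathcal Mw$ is convex in $x$, the random variable in (3) is a convex function of $y\in\bigcup_x\mathcal P(t,x)$. On $\{\sigma\ge T\}$ it is strictly convex, because distinct paths ending at $0$ have distinct derivatives. Hence the functional in (3) is strictly convex, and $\mathcal Uw$ is convex in $x$.

By Lemma 5.6(i) and induction, all $\overline w_k$ are convex in $x$, and so is $v$. By Lemmas 5.6(ii) and 5.7, $v$ is a classical solution. It is the only one by Theorem 3.1.

By Lemma 5.3, the infimum in (3) for $w=v$ is attained by every solution of (9) on $[t,T)$. Strict convexity of the functional now has two consequences: $v$ is strictly convex in $x$, and (9) has exactly one solution. This proves (i), and (ii) follows from Lemma 5.6(iii).

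Being unique, the solution of (9) depends continuously on its initial data. Follow it between events, and execute the order $\eta^*$ at each event. This defines the unique process satisfying (5). There are finitely many events, each piece has finite cost, and the last piece ends at $0$. So $u^*$ is admissible, and (11) shows that its cost is $v$.

Conversely, by (11) an optimal strategy satisfies (5) $\mathbb P\otimes ds$-almost everywhere. Both sides of the identity for $\eta$ are predictable. By the compensation formula, that identity therefore holds almost surely at all event times. Induction over the events shows that the position is that of $u^*$, and hence that the strategies agree. ∎

### 5.3 Proof of Corollary 3.3

We have $e^{-\gamma\phi^u}=N^ue^{\gamma K^u(T)}$. If $\mathbb EN^u=1$, then $d\mathbb Q=N^ud\mathbb P$ defines an equivalent probability measure with a continuous density process. Such a change of measure leaves the compensator of a marked point process unchanged [12, Theorem III.3.17].

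Theorem 3.2 therefore applies under $\mathbb Q$, with the same $v$ and $u^*$. It gives
$$\mathbb Ee^{-\gamma\phi^u}=\mathbb E_{\mathbb Q}e^{\gamma K^u(T)}\ge e^{\gamma v(t,x,z)},$$
with equality exactly for $u=u^*$. Finally, the position under $u^*$ is pathwise bounded and independent of $\tilde P$. Conditioning on it gives $\mathbb EN^{u^*}=1$. ∎

## 6 Proofs of the results of Section 4

*Proof of Proposition 4.1.* Here $\Pi_B$ is linear. The pairs $(x,u)$ of finite cost form a vector space, on which the cost is a quadratic form. Hence $v(t,\cdot)$ satisfies the parallelogram law. By Theorem 3.2, $v=x^\top Cx$ with $C$ positive definite and $C^1$.

For any function $w=x^\top Cx$ of this kind,
$$\theta(\mathcal M^\eta w-w)=\eta^\top(\Gamma\circ C)\eta-2\eta^\top\Theta Cx.$$
The form $\eta^\top(\Gamma\circ C)\eta=\theta\,\mathbb E[\eta_S^\top C\eta_S]$ is positive definite in the coordinates with $\Gamma_{ii}>0$ and does not involve the others. Minimizing gives $\eta^*$.

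Since $H(p)=p^\top\Lambda^{-1}p/4$, the differential equation in (HJB) becomes (6). For $v$, the smallest eigenvalue of $C$ blows up by (2) and (8). Conversely, each positive definite solution of (6) with this property gives a classical solution, and so equals $C$. ∎

*Proof of Proposition 4.2.* Rescaling strategies shows that $v^{(r)}(t,x)=v(t,rx)/r^2$ is the value function for the parameter $\gamma r^2$ and the intervals $I_i/r$. Let $r=0$ denote the model of Proposition 4.1. All these models have the same $v_0$. Write $\overline w_k^{(r)}$ for their upper iterates.

(i) For $0\le r<r'$, a fill $\Pi_{I/r'}\eta$ is feasible in model $r$. By (12), the monotonicity of $\rho$ in $\gamma$, and induction on $k$, we get $\overline w_k^{(r)}\le\overline w_k^{(r')}$. Now let $k\to\infty$.

(ii) We show by induction that $\overline w_k^{(r)}\downarrow\overline w_k^{(0)}$ as $r\downarrow0$. For a fixed order $\eta$, almost surely $\Pi_{I/r}\eta=\eta$ for small $r$. By bounded convergence, $\mathcal M^\eta\overline w_k^{(r)}$, computed in model $r$, converges to its counterpart in model $0$. Taking the infimum over $\eta$, with the lower bound from (i), gives the same convergence for $\mathcal M\overline w_k^{(r)}$. Repeating the argument for each fixed path in (3) completes the induction.

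Interchanging the infima over $r$ and $k$ gives $v^{(r)}\downarrow v^{(0)}$. Pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of the gradients. This gives the limit of $\xi^*=\frac12\Lambda^{-1}\nabla v$.

(iv) Restricting to the case of no events gives $e^{\gamma v}\ge e^{-\theta(T-t)}e^{\gamma v_0}$, which is the first bound. Put $c=\theta(T-t)/\gamma$. By convexity, for all $h$,
$$v_0(t,x+h)\ge v(t,x+h)\ge v_0(t,x)-c+\nabla v(t,x)\cdot h.$$
Hence $2(\Lambda\xi^*-C_0x)\cdot h\le c+\|C_0\||h|^2$. Optimizing over $h$ gives the second bound.

(iii) For $\gamma>0$, use (iv). Otherwise the total volume
$$V=\sum_{t<\tau_k\le T}\max_{b\in B^k}|b|$$
is almost surely finite. For a strategy of finite cost, let $A(s)$ be the sum of the fills up to time $s$. The path
$$y(s)=X(s)+A(s)-\frac{s-t}{T-t}A(T)$$
belongs to $\mathcal P(t,x)$. It satisfies $|y-X|\le2V$ and $|\dot y+\xi|\le V/(T-t)$.

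The square root of the cost is a seminorm of $(\xi,X)$. So $\sqrt{v_0(t,x)}\le\sqrt{K^u(T)}+c'V$, with $c'$ independent of $x$ and $u$. Therefore
$$v_0\ge v^{(r)}\ge\mathbb E\big[(\sqrt{v_0}-c'V/r)_+^2\big]\to v_0\qquad(r\to\infty).$$
The gradients converge as in (ii). ∎

*Proof of Proposition 4.3.* The two unbounded boxes make $\mathcal M^\eta v$ coercive in $\eta$, locally uniformly in $(t,x)$ and uniformly in $\theta\le1$. If $v$ is continuous, then $\mathcal Mv$ is therefore continuous and its infimum is attained. By Lemma 5.7 and Theorem 3.1, it suffices to show that $v$ is not a classical solution. Put $x^0=(5/2,5/2)$ and $d=(1,-1)$.

*Step 1: the static problem.* Let $\psi_\epsilon(\eta)=3\,\mathbb EL(x^0-\Pi_B\eta)$. With $\pi$ the projection onto $[-4,4]$,
$$\psi_0(\eta)=(5-\eta_1)^2+(5-\eta_2)^2+(5-\pi\eta_1-\pi\eta_2)^2.$$
Up to symmetry there are four cases.

- If some $\eta_i<0$, then $\psi_0>25$.
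- On $[0,4]^2$ we have $\psi_0\ge25/3$.
- On $[4,\infty)^2$ we have $\psi_0\ge9$.
- If $\eta_1\ge4\ge\eta_2\ge0$, then $\psi_0=(5-\eta_1)^2+2(\eta_2-3)^2+8$.

So the minimizers are $(5,3)$ and $(3,5)$, and at these $\mathbb E[d\cdot\Pi_B\eta]=\pm1$. Now $\psi_\epsilon\ge\psi_0$, and $\psi_\epsilon\to\psi_0$ locally uniformly. For small $\epsilon>0$, every minimizer of $\psi_\epsilon$ therefore satisfies
$$\mathbb E\big[d\cdot\nabla L(x^0-\Pi_B\eta)\big]=-4\epsilon\,\mathbb E[d\cdot\Pi_B\eta]\ne0.\tag{14}$$
Fix such an $\epsilon$.

*Step 2: $v-v_0$ is concave in $x$.* Here $v_0=L(x)/(1-t)$. If $w-v_0$ is concave, so is $\mathcal Mw-v_0$, because $v_0(t,x-b)-v_0(t,x)$ is affine in $x$.

Write paths as $y(s)=\tilde y(s)+x(1-s)/(1-t)$ with $\tilde y\in\mathcal P(t,0)$. For fixed $\tilde y$, both $K^y(1)$ and $K^y(s)+v_0(s,y(s))$ differ from $v_0(t,x)$ by affine functions of $x$. So $\mathcal Uw-v_0$ is an infimum of concave functions. Induction along $\overline w_k$ proves the claim.

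*Step 3: a kink of $\mathcal Mv$.* Suppose that $v$ is classical for a sequence $\theta\to0$. By (8), $-\theta L\le v(0,\cdot)-L\le0$. By Step 2, $v(0,\cdot)\to L$ locally uniformly, together with the gradients. Define
$$\beta(s,x,\eta)=\mathbb E\big[d\cdot\nabla v(s,x-\Pi_B\eta)\big].$$
The minimizers of $\mathcal M^\eta v(0,x^0)$ are bounded and accumulate only at minimizers of $\psi_\epsilon$. By (14) we can fix $\theta$ in the sequence such that $\beta(0,x^0,\eta)\ne0$ for all of them. By compactness, $|\beta|$ is bounded away from zero at all minimizers for $(s,x)$ near $(0,x^0)$.

The model is invariant under exchanging the assets. If $x_1=x_2$, exchanging the coordinates of a minimizer gives another minimizer and reverses the sign of $\beta$. Choose the one with $\beta<0$. By continuity of $\beta$, there is $c>0$ such that
$$\mathcal Mv(s,x+ad)\le\mathcal Mv(s,x)-ca\qquad(0\le a\le c)\tag{15}$$
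for all $(s,x)$ near $(0,x^0)$ with $x_1=x_2$.

*Step 4: a contradiction.* By symmetry, the vector field in (9) is tangent to the diagonal. Peano's theorem on the diagonal and Lemma 5.3 give a minimizer $y\in\mathcal P(0,x^0)$ of $\Phi_v$ that stays on the diagonal.

Let $\varphi\ge0$ be smooth, nonzero and supported in a sufficiently short interval $(0,s_0)$. Replace $y$ by $y+a\varphi d$ with small $a>0$. Since
$$L(-\dot y-a\dot\varphi d)=L(-\dot y)+4\epsilon a^2\dot\varphi^2,$$
the trading costs rise by $O(a^2)$. By (15), the dark pool term of $\Phi_v$ falls by at least a positive multiple of $a$. This contradicts the minimality of $y$. ∎

## References

[1] J. Ackermann, T. Kruse, P. Petrov, A. Popier. Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control with linear terminal constraint. arXiv:2601.03747, 2026.

[2] R. Almgren, N. Chriss. Optimal execution of portfolio transactions. *J. Risk* 3, 2001.

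[3] E. Bayraktar, M. Ludkovski. Optimal trade execution in illiquid markets. *Math. Finance* 21, 2011.

[4] L. Benveniste, J. Scheinkman. On the differentiability of the value function in dynamic models of economics. *Econometrica* 47, 1979.

[5] X. Chen, X. Gao. Stochastic optimization with decisions truncated by positively dependent random variables. *Oper. Res.* 67, 2019.

[6] X. Chen, X. Gao, Z. Pang. Preservation of structural properties in optimization with decisions truncated by random variables and its applications. *Oper. Res.* 66, 2018.

[7] M. A. Crisafi, A. Macrina. Simultaneous trading in 'lit' and dark pools. *Int. J. Theor. Appl. Finance* 19, 2016.

[8] M. H. A. Davis. *Markov Models and Optimization*. Chapman & Hall, 1993.

[9] G. Fu, J. Ruf, X. Shi, Z. Q. Xu. Multi-asset liquidation in dark pools with adverse selection. arXiv:2607.27019, 2026.

[10] P. Graewe, U. Horst, E. Séré. Smooth solutions to portfolio liquidation problems under price-sensitive market impact. *Stochastic Process. Appl.* 128, 2018.

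[11] U. Horst, X. Xia. Multi-dimensional optimal trade execution under stochastic resilience. *Finance Stoch.* 23, 2019.

[12] J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[13] P. Kratz, T. Schöneborn. Optimal liquidation in dark pools. *Quant. Finance* 14, 2014.

[14] P. Kratz, T. Schöneborn. Portfolio liquidation in dark pools in continuous time. *Math. Finance* 25, 2015; arXiv:1201.6130.

[15] T. Kruse, A. Popier. Minimal supersolutions for BSDEs with singular terminal condition and application to optimal position targeting. *Stochastic Process. Appl.* 126, 2016.

[16] T. Mastrolia, H. Wang. Delegation or competition: optimal liquidation across dark and lit pools with information privilege. arXiv:2509.03916.

[17] A. Schied, T. Schöneborn, M. Tehranchi. Optimal basket liquidation for CARA investors is deterministic. *Appl. Math. Finance* 17, 2010.
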